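\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmax}{r^{\max}}
\newcommand{\Reg}{\mathrm{Reg}}
\begin{document}

\title{A Variance-Only Regret Analysis of Contextual Combinatorial Beam Management for mmWave Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Millimeter-wave (mmWave) networks must find good beams from a small number of probes. Li \emph{et al.} proposed the Contextual Combinatorial Beam Management (CCBM) algorithm for this task and stated an $O(T^{3/4}\log T)$ bound on its $(1-1/e)$-regret. We give a short proof that uses no concentration inequality, union bound or submodularity. The factor $1-1/e$ is not needed for optimization in this problem, so it can pay for the estimation error, and only a variance remains to be computed. Read without qualification, the published inequality is false. We prove a bound valid for all parameter values, and it yields the published inequality, constants included, under conditions that the original proof uses tacitly. Counterexamples show that none of these conditions can be dropped. For a fixed network in which exploration is not stopped early, the bound improves to $O(\sqrt{T}\log T)$.
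\end{abstract}

\section{Introduction}

Dense mmWave networks obtain their capacity from narrow beams, whose quality changes with the position of the user. Measuring every beam of every access point (AP) is too expensive, so a user probes a few beams and connects to the best of them. Choosing the probes is naturally a multi-armed bandit (MAB) problem.

The CCBM algorithm of Li \emph{et al.}~\cite{li} groups locations into grids and beam directions into hypercubes. It explores hypercubes that have few samples and otherwise acts greedily. The main theorem of that paper~\cite[Theorem~2]{li} bounds the regret. Its proof compares three auxiliary vectors of means and invokes the greedy approximation theorem~\cite{nwf}. It then divides the probing sets into suboptimal and near-optimal ones. The former are treated by the Chernoff--Hoeffding inequality and a union bound over sets, and the latter by a separate Lipschitz argument.

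In this paper, we replace that analysis of the exploitation phase by one comparison and one variance computation. The reward of a probing set is a maximum, so the first greedy choice already optimizes the estimated reward exactly. The benchmark is nevertheless discounted by $1-1/e$, which leaves a fraction $1/e$ of the optimal value unused. By the inequality of arithmetic and geometric means (AM--GM), this fraction absorbs the estimation error up to a quadratic remainder. Our contributions are the following.
\begin{itemize}
\item We prove a regret bound for CCBM from first principles, for all parameter values (Theorem~\ref{thm}). Probes made in the same round may be arbitrarily dependent, and loads and candidate APs may depend on the past.
\item We recover the published inequality, even with its binomial term deleted, under three conditions (Corollary~\ref{cor}). They concern skipped exploration, the number of grids and the number of users. Without early stopping, every fixed network with at least two probes per round meets them for all large $T$.
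\item We show that the published inequality can fail when any one condition is removed. It also fails if the oracle is valued by realized rewards, instead of the mean rewards used in the original proof.
\end{itemize}

\section{Related Works}

The closest analyses are that of~\cite{li} and that of Chen, Xu and Lu~\cite{chen} for contextual combinatorial bandits with submodular rewards, on which CCBM is built. The combination of a uniform partition with a control function appears earlier in the caching algorithm of M\"uller \emph{et al.}~\cite{muller}. Our count of exploration rounds is the usual one from this line of work, carried out grid by grid. The textbook treatment of greedy play after forced exploration~\cite[Ch.~1]{slivkins} is shorter than these analyses, but it still builds a high-probability event from a tail inequality and a union bound. The proof below needs no such event.

Both of our ingredients have precedents. Giving up a fraction of the benchmark to obtain a faster rate is the idea of approximate regret, as in Foster \emph{et al.}~\cite{foster}. Quinn and Aggarwal~\cite{quinn} use the bound $Y^2\le Y$ on $[0,1]$ to pay for second moments in combinatorial bandits, and they obtain much smaller regret at reduced approximation factors. Guan~\cite{guan} pays for variance with the surplus earned by probing several arms. These papers study other algorithms. The recursion in Lemma~\ref{lem} is the one behind the inequalities of H\'ajek and R\'enyi~\cite{hr} and Chow~\cite{chow}. What we add is the observation that these two devices suffice for CCBM. No result from the cited papers is used in our proofs.

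Finally, the expected maximum of several rewards is not determined by their means. Algorithms that compete with it, such as that of Xu, Zhang and Zheng~\cite{xu}, estimate whole distributions, whereas CCBM stores only averages.

\section{Problem Formulation}

\begin{table}[h]
\centering
\caption{Notation.}
\label{tab}
\begin{tabular}{|l|p{0.72\linewidth}|}
\hline
$N$, $C$ & Numbers of APs and of beams per AP\\ \hline
$M$, $T$, $n$ & Numbers of users, time steps and grids\\ \hline
$B$ & Largest number of probes in a round\\ \hline
$h_T$, $H$ & Numbers of hypercubes and of nonempty hypercubes\\ \hline
$\delta$ & Largest gap between two means in one hypercube at one grid\\ \hline
$U$ & Number of rounds in which due exploration is skipped\\ \hline
\end{tabular}
\end{table}

We use the model of~\cite{li}, with the notation of Table~\ref{tab}. Logarithms are natural. In each of $T$ time steps the $M$ users act in turn, which gives $MT$ \emph{rounds}. In each round the acting user is in one of $n$ grids. The trajectories are arbitrary but fixed; random trajectories independent of the rewards are covered by conditioning on them.

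A user in grid $x$ is offered a nonempty set $\mathcal A$ of candidate beams. Each beam $a$ has a direction $O_a\in[0,1]$ and a known current weight $w_a\in[0,1]$. In~\cite{li}, $\mathcal A$ comes from a link quality predictor and $w_a$ is the unused fraction of the beam's user capacity. Here both may depend on the past in any way. The user probes a set $\mathcal S$ of at most $B$ beams, observes their rewards $r_{a|x}$, and earns
\[
R(\mathcal S,\mathbf r)=\max_{a\in\mathcal S}w_a r_{a|x}.
\]
Given the past and the current $\mathcal A$, weights and $\mathcal S$, the reward $r_{a|x}$ has mean $\mu_{a|x}$.

The oracle knows the means, and its value in the round is
\[
v=\max_{\mathcal S\subseteq\mathcal A,\,|\mathcal S|\le B}R(\mathcal S,\boldsymbol\mu)=\max_{a\in\mathcal A}w_a\mu_{a|x}.
\]
For $0\le\eta\le1$, define
\begin{equation}\label{eq:reg}
\Reg_\eta(T)=\sum_{\text{rounds}}\E\bigl[(1-\eta)v-R(\mathcal S,\mathbf r)\bigr].
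\end{equation}
The regret bounded in~\cite{li} is $\Reg(T)=\Reg_{1/e}(T)$. That paper writes the oracle's value as $\E[R(\mathcal S^*,\mathbf r)]$ and evaluates it as $R(\mathcal S^*,\boldsymbol\mu)$ in its appendix. We follow the appendix, and Section~\ref{sec:oracle} shows that this reading is necessary.

\section{The CCBM Procedure}

CCBM divides $[0,1]$ into $h_T=\lceil T^{1/4}\rceil$ equal intervals, called hypercubes. Of these, $H\le\min\{h_T,NC\}$ contain a beam. For each grid $x$ and hypercube $p$, it stores the number of probes made so far and their average reward $\hat r(p|x)$, initially zero. At the $j$-th visit to $x$, a hypercube containing a candidate beam is \emph{under-explored} if its counter is below
\[
K(j)=\sqrt j\,\log j .
\]

\textbf{Exploitation}: If no hypercube is under-explored, beams are chosen greedily by their marginal gain in $R(\cdot,\hat{\mathbf r})$. We need only the first choice. Writing $p_a$ for the hypercube of $a$, it ensures that
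\begin{equation}\label{eq:greedy}
\mathcal S\text{ contains a maximizer of }w_a\hat r(p_a|x)\text{ over }\mathcal A .
\end{equation}

\textbf{Exploration}: Otherwise, CCBM probes beams of under-explored hypercubes. If there are fewer than $B$ such beams, it takes them all and completes the set greedily. If there are at least $B$, it draws among them at random, favoring hypercubes never sampled. Once all have been sampled, one probe is reserved for the user's previous beam.

\textbf{Early Stopping}: After a time $t_\tau$, CCBM always chooses greedily, with $B/2$ probes (at least one). Property~\eqref{eq:greedy} still holds.

Let $U$ count the rounds in which there are under-explored hypercubes but none of them is probed. For $B\ge2$ such rounds occur only after $t_\tau$, so $U=0$ if also $t_\tau\ge T$. Beyond the stored averages, the analysis uses only~\eqref{eq:greedy} and the definition of $U$.

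\section{Theoretical Analysis}

In this section, we bound the regret under the two assumptions of~\cite{li}. The second is imposed there on realized rewards, and we need only its consequence for the means.

\begin{assumption}[Boundedness]\label{as1}
All rewards lie in $(0,\rmax]$.
\end{assumption}
\begin{assumption}[Lipschitz means]\label{as2}
For all grids $x$ and beams $a,a'$, $|\mu_{a|x}-\mu_{a'|x}|\le L|O_a-O_{a'}|$.
\end{assumption}

Let $\delta$ be the largest value of $|\mu_{a|x}-\mu_{a'|x}|$ over grids $x$ and beams $a,a'$ in a common hypercube. Assumption~\ref{as2} gives $\delta\le L/h_T\le LT^{-1/4}$.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as1} and~\ref{as2}, for every $\eta\in(0,1]$,
\begin{align}
\Reg_\eta(T)\le{}&\rmax H\sqrt{nMT}\Bigl[(1-\eta)\bigl(\log(MT)+3\bigr)+\frac{2B}{\eta}\Bigr]\nonumber\\
&+(2+\eta)\,\delta MT+(1-\eta)\,\rmax\,\E[U].\label{eq:main}
\end{align}
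\end{theorem}

\begin{proof}
Fix a grid that is visited $J\ge1$ times, and drop it from the notation. Let $\mathcal F_j$ be the information available just before the rewards of its $j$-th visit are revealed. Let $v_j$ be the oracle's value at that visit, and put
\[
\ell_j=(1-\eta)v_j-\E[R(\mathcal S,\mathbf r)\mid\mathcal F_j].
\]
Call visit $j$ \emph{regular} if $j\ge8$ and no hypercube is under-explored. At a regular visit, every candidate hypercube has at least $K(j)\ge2\sqrt j$ samples.

\emph{Exploration.} At any visit, $\ell_j\le(1-\eta)\rmax$. Set aside the visits counted by $U$. Every remaining irregular visit is among the first seven or raises a counter that was below $K(J)$. The latter happens at most $K(J)+1$ times per hypercube. So the number of remaining irregular visits is at most
\begin{equation}\label{eq:count}
\min\{J,\;H(K(J)+8)\}\le H\sqrt J\,(\log J+3),
\end{equation}
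because $\min\{J,8\}\le3\sqrt J$.

\emph{Exploitation.} For a nonempty hypercube $p$, let $\bar\mu_p>0$ be the largest mean of its beams. Let $C_{p,i}$ be the number of probes in $p$ during the first $i$ visits, and let $Z_{p,i}$ be the sum of $r_a-\mu_a$ over these probes. Define
\[
\Delta_j=\sum_p\frac{Z_{p,j-1}^2}{\bar\mu_p\max\{C_{p,j-1},2\sqrt j\}^2}.
\]
Consider a regular visit $j$ and a candidate $a$ in hypercube $p$. The number $\hat r(p)-Z_{p,j-1}/C_{p,j-1}$ is an average of means of beams in $p$, so it is within $\delta$ of $\mu_a$. By the definition of $\Delta_j$ and AM--GM,
\[
|\hat r(p)-\mu_a|\le\delta+\sqrt{\bar\mu_p\Delta_j}\le\delta+\frac{\eta\bar\mu_p}{2}+\frac{\Delta_j}{2\eta}.
\]
Multiply by $w_a\le1$ and use $w_a\bar\mu_p\le w_a\mu_a+\delta\le v_j+\delta$. For every candidate, this gives
\[
|w_a\hat r(p_a)-w_a\mu_a|\le\varepsilon_j:=\delta+\frac{\eta(v_j+\delta)}{2}+\frac{\Delta_j}{2\eta}.
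\]
By~\eqref{eq:greedy}, some probed beam therefore has $w_a\mu_a\ge v_j-2\varepsilon_j$, and the user earns at least this much in conditional expectation. Hence
\begin{equation}\label{eq:round}
\ell_j\le2\varepsilon_j-\eta v_j=(2+\eta)\delta+\Delta_j/\eta .
\end{equation}
The oracle's value has cancelled, and only a second moment remains.

\begin{lemma}\label{lem}
For all $i\ge0$ and $k>0$,
\[
\E\Bigl[\frac{Z_{p,i}^2}{\max\{C_{p,i},k\}^2}\Bigr]\le\frac{2B\rmax\bar\mu_p}{k}.
\]
\end{lemma}

To see this, drop the index $p$ and put $D_i=\max\{C_i,k\}$ and $c_i=C_i-C_{i-1}\le B$. Both are determined by $\mathcal F_i$. Given $\mathcal F_i$, the increment $Z_i-Z_{i-1}$ is a sum of $c_i$ centered terms, each of variance at most $\E[r_a^2\mid\mathcal F_i]\le\rmax\bar\mu_p$. By Cauchy--Schwarz, its conditional second moment is at most $Bc_i\rmax\bar\mu_p$. Expanding the square and using $D_i\ge D_{i-1}$ gives
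\[
\E\frac{Z_i^2}{D_i^2}\le\E\frac{Z_{i-1}^2}{D_{i-1}^2}+B\rmax\bar\mu_p\,\E\frac{c_i}{D_i^2}.
\]
The lemma follows by summation, since $Z_0=0$ and, on every sample path,
\[
\sum_i\frac{c_i}{D_i^2}\le\int_0^\infty\frac{du}{\max\{u,k\}^2}=\frac2k .
\]

With $k=2\sqrt j$, the lemma gives $\E\Delta_j\le B\rmax H/\sqrt j$, so $\sum_{j\le J}\E\Delta_j\le2B\rmax H\sqrt J$. The right side of~\eqref{eq:round} is nonnegative, so we may sum it over all visits. Together with~\eqref{eq:count}, this bounds the regret at the grid, apart from the visits counted by $U$, by
\[
\rmax H\sqrt J\Bigl[(1-\eta)(\log J+3)+\frac{2B}{\eta}\Bigr]+(2+\eta)\delta J .
\]
Finally, the visit counts $J_x$ of the grids satisfy $\sum_xJ_x=MT$ and $\sum_x\sqrt{J_x}\le\sqrt{nMT}$. Summing over the grids proves~\eqref{eq:main}.
\end{proof}

We now compare with the published statement. Put $\alpha=1-1/e$, and let $M^{\max}$ bound the number of candidate beams. Theorem~2 of~\cite{li} asserts that
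\begin{equation}\label{eq:pub}
\Reg(T)\le\Phi_1+\Phi_2+\Phi_3,
\end{equation}
where
\begin{align*}
\Phi_1&=2\alpha B\rmax M\bigl(M^{1/2}T^{3/4}\log(MT)+T^{1/4}\bigr),\\
\Phi_2&=\alpha MB^2\rmax\binom{M^{\max}}{B}\frac{\pi^2}{3},\\
\Phi_3&=\Bigl(3BL+\frac83B(\rmax+L)\Bigr)T^{3/4}.
\end{align*}

\begin{corollary}\label{cor}
Suppose, in addition, that
\begin{itemize}
\item[(a)] $U=0$ almost surely;
\item[(b)] $H\sqrt n\le Mh_T$, which holds whenever $n\le M^2$;
\item[(c)] $M\delta\le2BL/h_T$, which holds whenever $M\le2B$.
\end{itemize}
Then $\Reg(T)\le\Phi_1+\Phi_3$, and in particular~\eqref{eq:pub} holds. Under (a) and (b) alone, $\Reg(T)\le\Phi_1+3MLT^{3/4}$.
\end{corollary}

This is Theorem~\ref{thm} with $\eta=1/e$. The constants are compared in the Appendix.

The proof in~\cite{li} tacitly uses each condition, or a stronger one. It treats every exploitation round as having no under-explored hypercube and every exploration round as sampling one, which is (a). It counts exploration over $Mh_T$ counters although there are $nh_T$, which presumes $n\le M$. Its appendix sums the near-optimal regret over time steps but not over users, which presumes $M=1$.

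For a fixed network, (b) and (c) hold automatically once $T$ is large. Indeed, $H\le NC$ stays bounded, and $\delta=0$ as soon as $1/h_T$ is smaller than every nonzero gap between beam directions. Thus, under (a), inequality~\eqref{eq:pub} holds for all large $T$ with any numbers of users and grids, and~\eqref{eq:main} sharpens it to $\Reg(T)=O(\sqrt T\log T)$. Since $\Reg_0(T)\le\Reg_\eta(T)+\eta\rmax MT$, the choice $\eta=T^{-1/4}$ also bounds the undiscounted regret of such a network by $O(T^{3/4})$.

\section{Performance on Four Small Networks}

This section plays no part in the proof above. It shows that the qualifications attached to~\eqref{eq:pub} cannot be removed.

\subsection{Network settings}
We take $B=2$, $\rmax=1$, all weights equal to $1$, and $T$ large. Greedy ties, which~\cite{li} leaves unspecified, go to the lowest index. In the first three networks, each AP has beams $1,2,3$ with constant rewards $0.1,0.1,0.9$. A round that misses beam $3$ then costs $0.9\alpha-0.1>0.46$. In all four networks, the realized rewards satisfy the Lipschitz condition.

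\subsection{Early stopping}
Take one user, one grid and one AP, with directions $0,\frac13,\frac23$ and $L=3$. Set $t_\tau=n=1$, as prescribed in~\cite{li}. Since $K(1)=0$, the first round is greedy and probes beams $1$ and $2$. The estimate for beam $3$ stays zero, and that beam is never probed. Hence $\Reg(T)\ge0.46T$, while the right side of~\eqref{eq:pub} is $o(T)$. Only (a) is violated.

\subsection{Number of grids}
Keep the same AP, take $n=t_\tau=T$, and let the user enter a new grid at each step. Every round is a first visit and probes beams $1$ and $2$. Again $\Reg(T)\ge0.46T$, while the right side of~\eqref{eq:pub} is $o(T)$. Only (b) is violated.

\subsection{Number of users}
Take $M=n=100$ and $t_\tau=T$, and give each user its own grid and its own candidate AP. Place the beams at $0$, $1/(3h_T)$ and $2/(3h_T)$, with $L=3h_T$. The three beams share an estimate, so every exploitation round probes beams $1$ and $2$. By~\eqref{eq:count}, only $o(T)$ rounds explore. Hence $\Reg(T)\ge46T-o(T)$, while the right side of~\eqref{eq:pub} is $34T+o(T)$. Only (c) is violated.

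\subsection{Choice of oracle}\label{sec:oracle}
Take $M=n=1$, $t_\tau=T$, and four beams at $0,\frac14,\frac12,\frac34$, with $L=4$. Conditions (a)--(c) hold. Beams $1$ and $2$ always pay $0.55$. Beams $3$ and $4$ pay $(0.99,0.01)$ or $(0.01,0.99)$ according to a fresh fair coin.

By Lemma~\ref{lem} and Markov's inequality, the probability that visit $j\ge2$ exploits with an estimate of at least $0.55$ for beam $3$ or $4$ is $O(1/K(j))$. Only $o(T)$ rounds explore, so CCBM probes $\{1,2\}$ in all but $o(T)$ rounds in expectation. On the other hand, $\alpha\,\E[R(\{3,4\},\mathbf r)]=0.99\alpha>0.62$. If the oracle were valued by the expected realized maximum, the regret would be at least $0.07T-o(T)$, contradicting~\eqref{eq:pub}.

\section{Conclusions}
This paper derived the regret guarantee of CCBM from a count of exploration rounds, one application of AM--GM and one variance recursion. The resulting bound holds for all parameters and shows the cost of grids, users and skipped exploration. It gives the published inequality under the conditions implicit in the original proof, and it gives a better rate for fixed networks that keep exploring. Early stopping as prescribed can cause linear regret, so a guarantee for it requires further assumptions.

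\appendix
We compare the constants in Corollary~\ref{cor}. Put $u=T^{1/4}$ and $\lambda=\log(MT)$.

For $T\le26^4$, the trivial bound $\Reg(T)\le\alpha\rmax MT$ is already at most $\Phi_1$. This is clear for $T=1$. For $2^{1/4}\le u\le26$, the inequality $u\le8\log u$ holds at both endpoints, hence throughout by concavity. So $u\le2\lambda$, and $\alpha\rmax MT\le2\alpha\rmax Mu^3\lambda\le\Phi_1$.

For $T>26^4$, we have $\lambda>13$ and $h_T\le27u/26$. Take $\eta=1/e$ and note that $3+2e/\alpha<12$. By (b), the first term of~\eqref{eq:main} is at most
\[
\frac{27}{26}\,\alpha B\rmax M^{3/2}u^3(\lambda+12)\le\frac{27}{26}\cdot\frac{25}{13}\,\alpha B\rmax M^{3/2}u^3\lambda ,
\]
which is at most $\Phi_1$ because $675/338<2$. The last term vanishes by (a). The middle term $(2+1/e)\delta MT$ is always at most $3MLT^{3/4}$, and under (c) it is at most $5BLT^{3/4}\le\Phi_3$. \hfill$\square$

\end{document}
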